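\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\AAA}{\mathcal A}
\newcommand{\MMM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Avg}{\operatorname{Average}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\Nature}{\mathrm{Nature}}
\newcommand{\SideInfo}{\operatorname{SideInfo}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Base}{\mathsf{Base}}

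\title{A Sharp Threshold for Bayesian Extraction-Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kaplan, Mansour, Nissim and Stemmer proved that, under the Tardos prior, noisy marginals resist \emph{exact} reconstruction of every row that keeps a $\xi$ fraction of its surprisal given the attacker's side-information. They also defined security against \emph{approximate} reconstruction in this model, without giving a construction. We determine the sample complexity of both notions. For reconstruction to within $\gamma d$ of the $d$ bits, where $\gamma<1/4$, there is an explicit threshold $\xi^*(\gamma)$. Above it, the marginals can be released safely with $\ell_\infty$ error $\alpha$ from a number of rows that does not depend on $d$, and we find this number up to a constant factor. For exact reconstruction it is $\Theta(1/(\alpha\sqrt{\xi}))$. Below the threshold the sample complexity is $\Theta(d/\alpha^2)$, about the square of what differential privacy needs. One mechanism is optimal on both sides.
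\end{abstract}

\section{Introduction}

\citet{KMNS25} showed that the lower bounds obtained from fingerprinting codes need not apply when the only goal is to prevent reconstruction. Their test case is the release of the $d$ column averages of an $n\times d$ binary dataset drawn from the \emph{Tardos prior} \citep{Tardos03}. For data of this kind, accurate answers enable membership inference unless $n$ grows like $\sqrt d$ \citep{BUV14,DSSUV15}. Kaplan et al.\ introduced a security notion called \emph{Bayesian extraction-safety}, and achieved it with far fewer rows.

In the most general form of their definition, the attacker holds arbitrary side-information. Two parameters determine what counts as an attack:
\begin{itemize}
\item {\bf The radius $\gamma$.} The attacker must output a vector within Hamming distance $\gamma d$ of a row of the dataset.
\item {\bf The hidden fraction $\xi$.} This row counts only if the side-information leaves at least a $\xi$ fraction of the surprisal that it has given the other rows.
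\end{itemize}
Their theorem for this model \citep[Lemma~4.8]{KMNS25} states that the Laplace mechanism is safe for $\gamma=0$. Tracking the parameters in its proof gives $n=O(\log(d)/(\alpha\xi))$ for $\ell_\infty$ error $\alpha$. The definition for $\gamma>0$ closes their paper, with neither a construction nor a lower bound. This leaves the following questions.

\begin{tcolorbox}[boxrule=1pt]
\begin{center}
Can fingerprinting attacks still be avoided when an attacker with side-information only needs an \emph{approximate} reconstruction? How many rows does extraction-safety require?
\end{center}
\end{tcolorbox}

The answers depend on how $\xi$ compares with an explicit threshold $\xi^*(\gamma)$.
\begin{enumerate}
\item For $\xi>\xi^*(\gamma)$ we give a safe mechanism whose sample size does not depend on $d$, and we prove that this sample size is optimal. At $\gamma=0$ the bound $O(\log(d)/(\alpha\xi))$ becomes $\Theta(1/(\alpha\sqrt\xi))$.
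\item For $\xi<\xi^*(\gamma)$ we show that $\Theta(d/\alpha^2)$ rows are necessary and sufficient. Here extraction-safety is \emph{more} expensive than differential privacy (DP).
\end{enumerate}

\subsection{Existing bounds on reconstruction}

Bayesian extraction-safety extends the Narcissus resiliency of \citet{Cohen25}, in which an attacker's success on the real dataset is compared with its own success on a fresh one. A separate line of work bounds the success of reconstruction against a DP or R\'enyi-DP mechanism in terms of the attacker's prior chance of success \citep{BCH22,Stock22,Swanberg25}. \citet{CBM26} use rate--distortion theory to locate a transition in the reconstruction error as a function of the privacy budget. These works take the attacker's prior on the target as given. Here we must handle every posterior that side-information can create, subject only to a constraint on the surprisal of the target. Our lower bounds must also hold for every accurate mechanism.

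On the negative side, \citet{LD26} turn membership inference into reconstruction by letting the attacker test a known pool of candidates. Their attacker designs the data distribution, and is subject to neither a surprisal condition nor a resampled baseline. We also use pools of candidates, but the prior is fixed and both requirements have to be met.

\subsection{Warmup: A hidden row can be almost known}

The following informal example explains why approximate reconstruction behaves differently from exact reconstruction.

\begin{example}
Under the Tardos prior, a row has about $d/2$ nats of surprisal. Guessing the likelier value of each bit gets a quarter of the bits wrong. Suppose that the side-information reveals the column biases and all but $4\gamma d$ columns of the dataset. Every row keeps about a $4\gamma$ fraction of its surprisal, and yet the attacker can write it down with about $\gamma d$ errors.

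This is not yet an attack, because the baseline dataset is sampled conditionally on the side-information and contains the same rows. But suppose that the attacker gets such partial views of \emph{ten} disjoint datasets, only one of which is real. If the release tells it which one, then it succeeds on the real dataset, while it succeeds on the baseline only one time in ten.
\end{example}

So for $\xi<4\gamma$, a safe mechanism has to conceal which of several \emph{entire datasets} it was run on. Erasing columns is not the attacker's best choice, however. The threshold $\xi^*(\gamma)$ is the largest fraction of the surprisal that a description with $\gamma d$ errors can leave.

\subsection{Our results: a threshold in the attacker's uncertainty}

For $\gamma\in[0,1/4)$ let $\theta\in[0,1/2)$ be the solution of $\theta(1-\theta)=\gamma$, and define
\begin{equation}\label{eq:threshold}
\xi^*(\gamma)=2\theta+2\gamma\ln\frac{1-\theta}{\theta},\qquad \xi^*(0)=0.
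\end{equation}
This function increases from $0$ to $1$. For example, $\xi^*(0.01)\approx0.11$ and $\xi^*(0.1)\approx0.64$.

The next statement uses Definitions~\ref{def:tardos} and~\ref{def:safe}, with population size $N=10n$, security parameters $\eps=1$ and $\delta=1/10$, failure probability $\beta=1/10$, and any baseline radius $\hat\gamma\in[\gamma,1/4]$. Let $n^*$ be the least integer such that, for every $n\ge n^*$, some safe mechanism solves the marginals problem with error $\alpha$.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1/4)$, $\xi\in(0,1]$ and $0<\alpha\le(1-4\gamma)/40$. For all sufficiently large $d$,
$$
n^*=\begin{cases}
\Theta\left(\dfrac{1}{\alpha\sqrt{\xi-\xi^*(\gamma)}+\gamma\alpha^2}\right) & \text{if }\xi>\xi^*(\gamma),\\[1.3em]
\Theta\left(\dfrac{d}{\alpha^2}\right) & \text{if }\xi<\xi^*(\gamma).
\end{cases}
$$
The implied constants depend only on $\gamma$.
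\end{theorem}

Both upper bounds hold with $\eps=\beta=0$ and for every $N\ge n$. Above the threshold we also get $\delta=2n\cdot e^{-\Omega(d)}$. Explicit conditions on $d$ appear in Theorem~\ref{thm:upper}, Lemma~\ref{lem:large} and Theorem~\ref{thm:lower}. We do not determine $n^*$ at the single point $\xi=\xi^*(\gamma)$.

The Gaussian mechanism is accurate and differentially private with $\tilde O(\sqrt d/\alpha)$ rows. Hence, below the threshold, DP does not imply extraction-safety.

Section~\ref{sec:exact} sharpens the other two security results of Kaplan et al., which concern the exact average and attackers without side-information. The protected radius grows from $1/25$ to $1/4-o(1)$. For large $d$, the bi-criteria slack drops from $O(\sqrt{\ln(d/\delta)/n})$ to $O(1/n)$.

\subsection{Combining fingerprinting with rate--distortion theory}

Several of our tools come from earlier work. The formula for $\xi^*$ comes from reverse water-filling \citep{CT06}. The weights in Section~\ref{sec:above} are a form of the tilted information used in converse bounds for lossy compression \citep{KV12}. The Cauchy--Schwarz step there is the order-two R\'enyi argument of \citet{BCH22} and \citet{Stock22}. Bounded noise that changes little under shifts was studied by \citet{FS19} and \citet{DK22}, and the $\log d$ overhead of Laplace noise can also be removed with the mechanism of \citet{SU16}. In particular, the upper bound at $\gamma=0$ needs only these known ideas. The new content is the exact threshold for $\gamma>0$ and the matching bounds on both sides of it, including the lower bound at $\gamma=0$.

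Our attacks use the inner-product score of \citet{DSSUV15}, analyzed through a conjugate prior in the spirit of \citet{SU17} and \citet{Narayanan23}. The additional observation is that, on their non-constant columns, the optimal lossy descriptions of Tardos rows are again Tardos rows. So an attacker can trace these descriptions while the rows themselves stay hidden. The $d/\alpha^2$ bound parallels the nearly linear dependence on $d$ that is known for replicability and perfect generalization \citep{Bun23,HIKLY24}. Those requirements control all tests on the output, whereas our attack must produce a close approximation of a hidden row.

\section{Preliminaries}

We begin with the problem and the prior, following \citet{KMNS25}. A mechanism $\MMM$ \emph{solves the marginals problem with error $(\alpha,\beta)$} if, for every $S\in(\{0,1\}^d)^n$, its output $y\in[0,1]^d$ satisfies $\|y-\Avg(S)\|_\infty\le\alpha$ with probability at least $1-\beta$. Throughout, $\alpha\in(0,1]$. For $p\in[0,1]^d$, let $\Ber(p)$ be the product distribution on $\{0,1\}^d$ with mean $p$.

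\begin{definition}[Tardos prior]\label{def:tardos}
Let $N\ge n$. Draw $p$ uniformly from $[0,1]^d$, and let $\mathbf C$ consist of $N$ independent rows from $\Ber(p)$. Then $\Nature$ is the distribution of a sequence $S=(x_1,\dots,x_n)$ of rows drawn from $\mathbf C$ without replacement.
\end{definition}

Side-information is given by an arbitrary randomized function $K\leftarrow\SideInfo(\Nature,S)$. Let $I$ be an independent uniform index in $[n]$, let $v=x_I$, and let $S'$ be the multiset $S\setminus\{v\}$. Define
$$
\mu_{\hat S}(x)=\Pr[v=x\mid S'=\hat S],\qquad
\pi_{\hat K,\hat S}(x)=\Pr[v=x\mid K=\hat K,\ S'=\hat S].
$$
The corresponding \emph{surprisals} are $h(x|\hat S)=-\ln\mu_{\hat S}(x)$ and $h(x|\hat K,\hat S)=-\ln\pi_{\hat K,\hat S}(x)$. We call a row $x\in S$ \emph{$\xi$-hidden} if $h(x|K,S\setminus\{x\})\ge\xi\cdot h(x|S\setminus\{x\})$.

\begin{definition}[{\citealp[Definition~4.11]{KMNS25}}, for Hamming relations]\label{def:safe}
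Sample $\Nature,S,K$ as above, let $y\leftarrow\MMM(S)$, and let the attacker output $z\leftarrow\AAA(y,K)$. Independently draw $T$ from the conditional distribution of $S$ given $(\Nature,K)$. Put
\begin{align*}
\Succ&=\Pr[\text{some $\xi$-hidden $x\in S$ has }\Ham(x,z)\le\gamma d],\\
\Base&=\Pr[\text{some $x\in T$ has }\Ham(x,z)\le\hat\gamma d].
\end{align*}
The mechanism $\MMM$ is \emph{$(\eps,\delta,\xi,\gamma,\hat\gamma)$-safe} if $\Succ\le e^\eps\cdot\Base+\delta$ for every $\SideInfo$ and every $\AAA$.
\end{definition}

The case $\gamma=\hat\gamma=0$ is their Definition~4.4, the one used in their Lemma~4.8.

\paragraph{Notations.} Let $H$ be the binary entropy in nats, so that $\int_0^1H=1/2$. For $\gamma=\theta(1-\theta)$ as above, write
$$
s=1-2\theta=\sqrt{1-4\gamma},\qquad \lambda=\ln\frac{1-\theta}{\theta},\qquad \Phi=\theta+\gamma\lambda=\frac{\xi^*(\gamma)}2,\qquad \Delta=\xi-\xi^*(\gamma),
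$$
with $\gamma\lambda=0$ when $\gamma=0$. Since $d\lambda/d\theta=-1/\gamma$, we have $d\Phi/d\gamma=\lambda$. Thus $\Phi$ is increasing and concave in $\gamma$, and $\Phi<1/2$. Let $\omega(q)=\min\{\theta,q,1-q\}$ and $\psi(q)=H(\omega(q))-\lambda\omega(q)$, with $\psi\equiv0$ when $\gamma=0$. Then
\begin{equation}\label{eq:integrals}
\int_0^1\omega=\gamma,\qquad \int_0^1\psi=\theta,\qquad \int_0^1H(\omega(q))\,dq=\Phi.
\end{equation}
The first identity is immediate. For the second, note that $\psi=-\ln(1-\theta)$ on $[\theta,1-\theta]$. So the derivative of $\int\psi$ with respect to $\theta$ is $\theta^2/\gamma+(1-2\theta)/(1-\theta)=1$, and the integral tends to $0$ with $\theta$. The third identity follows from the first two.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_d$ be iid with $\E e^{|Y_1|}\le2$, and let $\tau\in[0,2]$. Each of the events $\sum_jY_j\ge(\E Y_1+\tau)d$ and $\sum_jY_j\le(\E Y_1-\tau)d$ has probability at most $e^{-\tau^2d/4}$. The moment condition holds whenever $|Y_1|$ is at most the conditional surprisal of a random bit.
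\end{lemma}

\begin{proof}
For $|t|\le1$ we have $\E e^{tY_1}\le1+t\E Y_1+t^2\E[e^{|Y_1|}-1]\le\exp(t\E Y_1+t^2)$. Apply Markov's inequality with $t=\pm\tau/2$. For the last assertion, the reciprocal of the probability of the realized value of a bit has expectation at most $2$.
\end{proof}

\begin{lemma}\label{lem:loo}
Let $k_j$ be the number of ones in column $j$ of $S'$, and let $q_j=(k_j+1)/(n+1)$. Then $\mu_{S'}=\Ber(q)$, the pairs $(q_j,v_j)$ are iid, and $q_j$ is uniform on $\{\frac1{n+1},\dots,\frac n{n+1}\}$. Moreover, $H_n:=\E H(q_j)$ satisfies
$$\frac12+\frac1{3(n+1)}\le H_n\le\frac{n+1}{2n}.$$
\end{lemma}

\begin{proof}
Given $p$, the rows of $S$ are iid from $\Ber(p)$. So the columns are iid, $k_j$ is uniform on $\{0,\dots,n-1\}$, and $\E[p_j|S']=q_j$ by Laplace's rule of succession. Since $H''\le-4$, we have
$$H(p_j)\le H(q_j)+H'(q_j)(p_j-q_j)-2(p_j-q_j)^2.$$
Taking expectations and using $\E(p_j-q_j)^2=\E p_j^2-\E q_j^2=\frac1{6(n+1)}$ gives the lower bound. Finally, $\frac n{n+1}H_n$ is the trapezoid sum of $H$ with $n+1$ equal panels. By concavity it is at most $\int_0^1H=\frac12$.
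\end{proof}

\section{A safe mechanism with bounded noise}

\begin{definition}\label{def:mech}
Let $B=\lfloor\alpha n\rfloor+1$, and let $\varphi$ be the distribution on the integers given by
$$\varphi(k)=\frac{3\,\max\{B-|k|,0\}^2}{B(2B^2+1)}.$$
The mechanism $\MMM_\alpha$ adds an independent sample from $\varphi$ to each coordinate of $\sum_ix_i$, obtaining a vector $w$. It outputs $w/n$, clipped to $[0,1]^d$.
\end{definition}

The noise is at most $\alpha n$ in absolute value, so $\MMM_\alpha$ solves the marginals problem with error $(\alpha,0)$. In the security proofs we let the attacker see $w$ itself. The only further property of $\varphi$ that we need is that, for every integer $t$,
\begin{equation}\label{eq:shift}
\sum_k\left(\sqrt{\varphi(k)}-\sqrt{\varphi(k-t)}\right)^2\le\kappa t^2,\qquad\text{where }\kappa=\frac{3}{(\alpha n)^2}.
\end{equation}
Indeed, for $t=1$ the sum has $2B$ equal nonzero terms and equals $6/(2B^2+1)\le\kappa$. The general case follows from the triangle inequality in $\ell_2$.

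\subsection{Preventing approximate reconstruction above the threshold}\label{sec:above}

\begin{theorem}\label{thm:upper}
Let $N\ge n$, $\gamma\in[0,1/4)$ and $\xi^*(\gamma)\le\xi\le1$. Put $D=\Delta+\frac{\gamma\lambda}{n+1}$, and assume that $(\alpha n)^2D\ge24$. Then against $\MMM_\alpha$, every side-information function and every attacker have
$$\Succ\le2n\,e^{-D^2d/100}.$$
For $\gamma=0$ the bound improves to $2n\,e^{-\xi d/100}$. Hence $\MMM_\alpha$ is safe for every $\hat\gamma$, with $\eps=0$ and with this bound as $\delta$.
\end{theorem}

A hidden row $x$ has posterior probability at most $\mu_{S'}(x)^\xi$. We compare this quantity with a product weight whose sum over any Hamming ball is easy to bound. For $\gamma>0$ and $q\in(0,1)$, define
$$
\big(f_q(0),f_q(1)\big)=\begin{cases}
(1-q,\ qe^{\lambda}) & \text{if } q<\theta,\\
(1-\theta,\ 1-\theta) & \text{if } \theta\le q\le1-\theta,\\
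((1-q)e^\lambda,\ q) & \text{if } q>1-\theta.
\end{cases}
$$
For $\gamma=0$ let $f_q\equiv1$. Put $f_{S'}(x)=\prod_jf_{q_j}(x[j])$, with $q_j$ as in Lemma~\ref{lem:loo}. Say that $x$ is \emph{typical} for $S'$ if
$$\mu_{S'}(x)^\xi\le e^{-(\gamma\lambda+D/4)d}\,f_{S'}(x).$$
Typicality does not involve the side-information. We use the following two claims.

\begin{claim}\label{claim:ball}
For every $S'$ and every $z\in\{0,1\}^d$, we have $\sum_{x:\,\Ham(x,z)\le\gamma d}f_{S'}(x)\le e^{\gamma\lambda d}$.
\end{claim}

\begin{claim}\label{claim:typical}
Under the assumptions of Theorem~\ref{thm:upper}, the probability that $v$ is not typical for $S'$ is at most $e^{-D^2d/100}$. For $\gamma=0$ it is at most $e^{-d/64}$.
\end{claim}

We derive the theorem from the claims and then prove them.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By a union bound over the rows,
\begin{equation}\label{eq:union}
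\Succ\le n\cdot\Pr[v\text{ is $\xi$-hidden and }\Ham(v,z)\le\gamma d].
\end{equation}
Condition on $(K,S')$, so that $v$ has distribution $\pi=\pi_{K,S'}$. Let $G$ be the set of typical $x$ with $\pi(x)\le\mu_{S'}(x)^\xi$. By Claim~\ref{claim:ball}, every fixed $z$ satisfies
\begin{equation}\label{eq:smallball}
\sum_{x\in G:\,\Ham(x,z)\le\gamma d}\pi(x)\le e^{-Dd/4}.
\end{equation}

Given also $v=x$, the release has distribution $P_x(w)=\prod_j\varphi(w_j-k_j-x[j])$. Define
$$Q(w)=\prod_j\frac{\varphi(w_j-k_j)+\varphi(w_j-k_j-1)}2 .$$
For two distributions $a,b$ on the integers,
$$
\sum_k\frac{a(k)^2}{(a(k)+b(k))/2}=1+\sum_k\frac{(a(k)-b(k))^2}{2(a(k)+b(k))}\le1+\sum_k\left(\sqrt{a(k)}-\sqrt{b(k)}\right)^2 .
$$
So \eqref{eq:shift} gives $\sum_wP_x(w)^2/Q(w)\le e^{\kappa d}$ for every $x$.

For $x\in G$, let $g(x,w)\in[0,1]$ be the probability that the attacker, given $(w,K)$, outputs a point within distance $\gamma d$ of $x$. For $x\notin G$ let $g(x,w)=0$. By \eqref{eq:smallball}, $\sum_x\pi(x)g(x,w)\le e^{-Dd/4}$ for every $w$. By Cauchy--Schwarz,
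\begin{align*}
\sum_{x,w}\pi(x)P_x(w)g(x,w)
&\le\Big(\sum_{x,w}\pi(x)Q(w)g(x,w)^2\Big)^{1/2}\Big(\sum_{x,w}\pi(x)\frac{P_x(w)^2}{Q(w)}\Big)^{1/2}\\
&\le e^{-Dd/8}\,e^{\kappa d/2}\le e^{-Dd/16},
\end{align*}
where the last step uses $\kappa\le D/8$. Thus the probability in \eqref{eq:union} is at most $e^{-Dd/16}$ plus the probability that $v$ is not typical. Claim~\ref{claim:typical} completes the proof, because $D\le1$, and $D=\xi$ when $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:ball}]
The case $\gamma=0$ is trivial. For $\gamma>0$ we check that $f_q(b)+e^{-\lambda}f_q(1-b)\le1$ for both bits $b$. This is an equality for $q\in[\theta,1-\theta]$, and also for $q<\theta$ and $b=0$. For $q<\theta$ and $b=1$, the left side is $qe^\lambda+(1-q)e^{-\lambda}$, which increases with $q$ and equals $1$ at $q=\theta$. The case $q>1-\theta$ is symmetric. Multiplying over the coordinates gives $\sum_xf_{S'}(x)e^{-\lambda\Ham(x,z)}\le1$, which implies the claim.
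\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:typical}]
Let $h_j$ be the surprisal of $v_j$ given $q_j$. If $\gamma=0$, then $v$ is typical exactly when $\sum_jh_j\ge d/4$. As $\E h_j\ge1/2$, Lemma~\ref{lem:conc} gives the bound $e^{-d/64}$.

Now let $\gamma>0$ and $Y_j=\xi h_j+\ln f_{q_j}(v_j)$. Then $v$ is typical exactly when $\sum_jY_j\ge(\gamma\lambda+D/4)d$. By inspection $e^{-h_j}\le f_{q_j}(v_j)\le1$, so $|Y_j|\le h_j$. Also $\E[-\ln f_{q_j}(v_j)\mid q_j]=\psi(q_j)$. Writing $F=2\theta H-\psi$, we get
$$\E Y_j=\xi H_n-\E\psi(q_j)=(\Delta+2\gamma\lambda)H_n+\E F(q_j).$$

The function $F$ is continuous on $[0,1]$, vanishes at both endpoints, and has integral $0$ by \eqref{eq:integrals}. It is continuously differentiable on $(0,1)$ because $H'(\theta)=\lambda$. Its second derivative is positive on $(0,\theta)$ and on $(1-\theta,1)$. In between, it equals $-2\theta/(q(1-q))\ge-2/(1-\theta)\ge-4$. Hence $F(q)-2q(1-q)$ is convex, and its trapezoid sum with $n+1$ panels is at least its integral $-1/3$. The trapezoid sum of $2q(1-q)$ is $\frac13-\frac1{3(n+1)^2}$. Therefore
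$$\frac n{n+1}\,\E F(q_j)\ge-\frac1{3(n+1)^2},\qquad\text{and so}\qquad \E F(q_j)\ge-\frac1{3n^2}\ge-\frac D{72}.$$
By Lemma~\ref{lem:loo},
$$\E Y_j\ge\gamma\lambda+\frac\Delta2+\frac{2\gamma\lambda}{3(n+1)}-\frac D{72}\ \ge\ \gamma\lambda+\frac D4+\frac D5 .$$
Apply Lemma~\ref{lem:conc} with $\tau=D/5$.
\end{proof}

\subsection{Dropping the surprisal condition}

With linearly many rows, the same mechanism is safe for every $\xi$.

\begin{lemma}\label{lem:large}
If $N\ge n\ge d/(\alpha\delta)^2$, then $\MMM_\alpha$ is $(0,\delta,\xi,\gamma,\hat\gamma)$-safe for every $\xi$ and all $\hat\gamma\ge\gamma$.
\end{lemma}

\begin{proof}
The triples $(K,S,T)$ and $(K,T,S)$ have the same distribution. So $\Succ$ is at most the probability that $\AAA(\MMM_\alpha(T),K)$ is within distance $\gamma d$ of a row of $T$. It follows that
$$\Succ\le\Base+\E_{S,T}\,\mathrm{TV}\big(\MMM_\alpha(S),\MMM_\alpha(T)\big).$$
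Recall that $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2$, and that the square of the right side is subadditive over products. Let $\Sigma_S,\Sigma_T$ be the vectors of column sums. By \eqref{eq:shift} and Jensen's inequality, the last term is at most $(\kappa\,\E\|\Sigma_S-\Sigma_T\|_2^2)^{1/2}$. The datasets $S,T$ are iid given $(\Nature,K)$, and $S$ is independent of $p$ given $\Nature$. Writing $\Var$ for the sum of the coordinate variances,
$$
\E\|\Sigma_S-\Sigma_T\|_2^2=2\,\E\Var(\Sigma_S|\Nature,K)\le2\,\E\Var(\Sigma_S|\Nature)\le2\,\E\|\Sigma_S-np\|_2^2=\frac{nd}3 .
$$
Thus $\Succ\le\Base+\sqrt{d/(\alpha^2n)}\le\Base+\delta$.
\end{proof}

\section{Attacking every accurate mechanism}

We now show that neither result of the previous section can be improved by more than a constant factor in $n$. We use the baseline radius $\hat\gamma=1/4$. A smaller radius only decreases $\Base$.

\begin{theorem}\label{thm:lower}
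For every $\gamma\in[0,1/4)$, integer $L\ge2$ and $\eta>0$, there are $c,C>0$ such that the following holds. Let $N\ge Ln$, $\xi\in(0,1]$ and $\alpha\le(1-4\gamma)/40$, and let $\MMM$ solve the marginals problem with error $(\alpha,\beta)$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Delta<0$, \quad $2/|\Delta|\le n\le cd/\alpha^2$, \quad and \quad $d\ge C\ln(2n)/\Delta^2$;
\item[(b)] $\Delta+\dfrac{\xi^*(\gamma)}{n+1}\le\dfrac{c}{(1+\alpha n)^2}$ \quad and \quad $d\ge C(1+\alpha n)^4\ln(2n)$.
\end{enumerate}
Then some side-information function and attacker achieve $\Succ\ge1-\beta-\eta$ and $\Base\le1/L+\eta$.
\end{theorem}

\subsection{Side-information made of sketches}

Given $p$, let $r_j$ be $(p_j-\theta)/s$ clipped to $[0,1]$. Draw $u\leftarrow\Ber(r)$, and obtain $x$ by flipping each bit $u[j]$ independently with probability $\omega(p_j)$. Write $W_p(x|u)$ for this flipping channel. The resulting $x$ has distribution $\Ber(p)$, as one checks separately for $p_j<\theta$, for $p_j\in[\theta,1-\theta]$, and for $p_j>1-\theta$. A \emph{sketch} of a given row $x$ is a sample from the conditional distribution of $u$ given $(p,x)$. When $\gamma=0$, the sketch is the row itself.

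The side-information uses two kinds of decoys. Other rows of $\mathbf C$ keep the baseline low, and fresh samples raise the surprisal. Its parameters are a block size $m\in[n]$ and a rate
$$0\le\rho\le\rho_0(\gamma):=\min\left\{\frac{s^8}{120000},\ \frac12-\Phi\right\}.$$
Let $M=\lceil e^{\rho d}\rceil$. Given $(\Nature,S)$, the function $\SideInfo$ works as follows.
\begin{enumerate}
\item Sample $p$ from its conditional distribution given $(\Nature,S)$. This preserves the joint distribution, so we treat it as the original $p$.
\item Call $x_1,\dots,x_m$ the \emph{true block}. Form $L-1$ more blocks of $m$ rows by sampling without replacement from $\mathbf C\setminus S$. (The multiset $\mathbf C$ is determined by $\Nature$.) Place the true block among them at a uniformly random position $\iota\in[L]$.
\item For each row of each block, make a \emph{list} of $M$ vectors. One entry, at a uniformly random position, is a sketch of that row. The other entries are independent samples from $\Ber(r)$.
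\item Let $K$ consist of $p$, the rows $x_{m+1},\dots,x_n$, and the $L\times m$ array of lists.\footnote{Real numbers are used for convenience. If $p$ is rounded in $K$, then Claims~\ref{claim:base} and~\ref{claim:hidden} hold with the same proofs, after adding the exact $p$ to the variable $U$ below. Fine enough rounding lowers the success probability of our attackers by an arbitrarily small amount.}
\end{enumerate}
Let $u_1,\dots,u_m$ be the sketches of the true block, and call all other list entries \emph{decoys}. Given $(p,S,y,\iota)$ and the true sketches with their positions, the decoys are iid from $\Ber(r)$.

\begin{claim}\label{claim:base}
Every attacker that outputs an entry of one of the lists has $\Base\le1/L+2Ln^2e^{-s^4d/144}$.
\end{claim}

\begin{proof}
The experiment can be generated in another order. First draw the $n-m$ revealed rows and the $L$ blocks from $\mathbf C$, then build $K$, and only then choose $\iota$, which determines $S$. So $\iota$ is independent of $(\Nature,K)$. Draw $(T,\iota')$ as a conditionally independent copy of $(S,\iota)$ given $(\Nature,K)$. Then $\iota'$ is uniform and independent of the attacker's choice. Hence the attacker picks its entry from block $\iota'$ with probability $1/L$.

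It remains to bound the probability that some entry outside block $\iota'$ is within distance $d/4$ of a row of $T$. Since $(K,T,\iota')$ is distributed as $(K,S,\iota)$, we may bound this for $(S,\iota)$. An entry outside block $\iota$ and a row of $S$ are independent given $p$. Averaging over $p$, they disagree in each coordinate independently with probability
$$
\frac12-\frac12\,\E[(2p_j-1)(2r_j-1)]=\frac12-\frac12\left(\int_0^s\frac{t^2}s\,dt+\int_s^1t\,dt\right)=\frac14+\frac{s^2}{12}.
$$
By Hoeffding's inequality, they are within distance $d/4$ with probability at most $e^{-s^4d/72}$. There are at most $Ln^2M\le2Ln^2e^{s^4d/144}$ such pairs.
\end{proof}

\begin{claim}\label{claim:hidden}
Let $\tau\in(0,1]$. Except with probability $6n\,e^{-\tau^2d/4}$, every $i\le m$ satisfies $\Ham(u_i,x_i)\le(\gamma+\tau)d$ and
$$
h(x_i|S\setminus\{x_i\})\le\Big(\frac{n+1}{2n}+\tau\Big)d,\qquad
h(x_i|K,S\setminus\{x_i\})\ge(\Phi+\rho-4\tau)d .
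$$
\end{claim}

\begin{proof}
We may assume that $\tau d\ge1$, as otherwise the statement is vacuous. The bound on the distance follows from \eqref{eq:integrals} and Hoeffding's inequality. The first bound on the surprisal follows from Lemmas~\ref{lem:conc} and~\ref{lem:loo}.

For the second, let $U=(I,\iota,(x_i)_{i\ne I})$, which determines $S'$. Let $\pi'(x)=\Pr[v=x|K,U]$. Then $\E[\pi_{K,S'}(v)/\pi'(v)\mid K,U]\le1$. By Markov's inequality,
\begin{equation}\label{eq:reveal}
\pi_{K,S'}(v)\le e^{\tau d}\,\pi'(v)
\end{equation}
except with probability $e^{-\tau d}$. Since $I$ is uniform and independent of $(S,K,\iota)$, inequality \eqref{eq:reveal} holds for all $n$ values of $I$ at once, except with probability $ne^{-\tau d}$.

Fix $I=i\le m$, and let $\Lambda$ be the list of $x_i$. Given $(p,\iota)$, the pair $(x_i,\Lambda)$ is independent of the rest of $(K,U)$. The entries of $\Lambda$ are iid from $\Ber(r)$, and $x_i$ is the output of $W_p$ on a uniformly chosen entry. Therefore
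$$\pi'(x_i)=\frac1MW_p(x_i|u_i)+\frac1M\sum_{\text{decoys }u\text{ in }\Lambda}W_p(x_i|u).$$
The variable $-\ln W_p(x_i|u_i)$ is a sum of $d$ iid surprisals, each with mean $\Phi$ by \eqref{eq:integrals}. So the first term is at most $e^{-(\Phi+\rho-\tau)d}$, except with probability $e^{-\tau^2d/4}$.

Given $(p,x_i)$, the mean of the second term is at most the probability of $x_i$ under $\Ber(p)$. By Lemma~\ref{lem:conc}, that probability is at most $e^{-(1/2-\tau)d}$, except with probability $e^{-\tau^2d/4}$. By Markov's inequality, the second term is then at most $e^{-(1/2-2\tau)d}$, except with probability $e^{-\tau d}$.

As $\Phi+\rho\le1/2$, we get $\pi'(x_i)\le2e^{-(\Phi+\rho-2\tau)d}\le e^{-(\Phi+\rho-3\tau)d}$. Combine this with \eqref{eq:reveal} and add up the six kinds of failure over the rows.
\end{proof}

\subsection{Correlating the release with the sketches}

From $y$ and $K$ the attacker computes
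$$a=\frac1m\Big(ny-\sum_{i>m}x_i\Big)-p,\qquad\text{and}\qquad\score(u)=\langle a,u-r\rangle\ \text{ for every list entry }u.$$

\begin{claim}\label{claim:score}
Let $\MMM$ have error $(\alpha,\beta)$ with $\alpha\le s^2/40$. Assume that $m=n$ or $m\ge(20\alpha n/s^2)^2$. Except with probability $\beta+O\big(\frac{1+\alpha^2n}{s^4d}\big)$,
$$\sum_{i\le m}\score(u_i)\ge\frac{s^2d}{12}\qquad\text{and}\qquad\|a\|_2^2\le\frac{2d(m+\alpha^2n^2)}{m^2}.$$
\end{claim}

\begin{proof}
Let $\bar x$ be the average of the true block, and let $V=\sum_{i\le m}(u_i-r)$. Let $\err=\frac nm(y-\Avg(S))$ if $y$ is $\alpha$-accurate, and $\err=0$ otherwise. Then $\|\err\|_\infty\le\alpha n/m$. Except with probability $\beta$, we have $a=(\bar x-p)+\err$, and the total score is $\langle\bar x-p,V\rangle+\langle\err,V\rangle$.

Let $J=\{j:\theta\le p_j\le1-\theta\}$. For $j\notin J$ we have $V_j=0$. Each $j$ lies in $J$ with probability $s$. In that case $r_j$ is uniform on $[0,1]$, and the covariance of $x_i[j]$ and $u_i[j]$ given $p$ is $s\,r_j(1-r_j)$. So the iid variables $(\bar x_j-p_j)V_j$ have mean $s^2/6$. A binomial variable with $m$ trials has variance at most $m/4$ and fourth central moment $O(m^2)$. Hence each of $(\bar x_j-p_j)V_j$, $m(\bar x_j-p_j)^2$ and $V_j^2/m$ has second moment $O(1)$. By Chebyshev's inequality, except with probability $O(1/(s^4d))$,
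$$\langle\bar x-p,V\rangle\ge\frac{s^2d}7,\qquad\|\bar x-p\|_2^2\le\frac dm,\qquad\|V\|_2^2\le md.$$
This gives the bound on $\|a\|_2$. Since $\frac17-\frac1{20}>\frac1{12}$, it remains to show that $|\langle\err,V\rangle|\le s^2d/20$.

If $m\ge(20\alpha n/s^2)^2$, then Cauchy--Schwarz gives $|\langle\err,V\rangle|\le d\alpha n/\sqrt m\le s^2d/20$.

If $m=n$, condition on $(J,S,y,u_1,\dots,u_n)$. This fixes $\err$. On $J$ the flipping probability is $\theta$, whatever the value of $r_j$, and $y$ is generated from $S$ alone. So the variables $r_j$ for $j\in J$ are conditionally independent, with distributions $\mathrm{Beta}(t_j+1,n-t_j+1)$ where $t_j=\sum_iu_i[j]$. Thus $V_j=t_j-nr_j$ has conditional mean $(2t_j-n)/(n+2)\in[-1,1]$ and conditional variance at most $n/4$. It follows that $\langle\err,V\rangle$ has conditional mean at most $\alpha d\le s^2d/40$ in absolute value, and conditional variance at most $\alpha^2nd/4$. Chebyshev's inequality gives the required bound, except with probability $O(\alpha^2n/(s^4d))$.
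\end{proof}

\subsection{The attacks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we choose $\tau\in(0,1]$ and build the sketches for the radius $\gamma_0=\max\{\gamma-\tau,0\}$. Then Claim~\ref{claim:hidden} gives $\Ham(u_i,x_i)\le\gamma d$; if $\gamma_0=0$ this holds because $u_i=x_i$. Decreasing the radius increases $s$ and $\rho_0$. So Claims~\ref{claim:base} and~\ref{claim:score} remain valid with the values of $s$ and $\rho_0$ that belong to $\gamma$.

For $\gamma>0$, concavity gives $\Phi(\gamma_0)\ge\Phi(\gamma)-\tau/\gamma$. Let $C_1=5+1/\gamma$ if $\gamma>0$, and $C_1=5$ if $\gamma=0$. On the event of Claim~\ref{claim:hidden}, all rows of the true block are $\xi$-hidden, provided that
\begin{equation}\label{eq:hidden}
\xi\cdot\frac{n+1}{2n}+C_1\tau\le\Phi(\gamma)+\rho .
\end{equation}
So it suffices to arrange \eqref{eq:hidden} and to output one of $u_1,\dots,u_m$.

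\medskip\noindent{\bf Case (a).} Take $m=n$, $\rho=0$ and $\tau=|\Delta|/(4C_1)$. Inequality \eqref{eq:hidden} holds because
$$\xi\cdot\frac{n+1}{2n}\le\frac\xi2+\frac1{2n}\le\Phi(\gamma)-\frac{|\Delta|}4 .$$
Here $M=1$. The attacker finds the block with the largest total score and outputs its first entry. Consider the event of Claim~\ref{claim:score}. Given $(p,S,y,\iota)$ and the true sketches, the total score of any other block has mean $0$ and variance at most $n\|a\|_2^2/4\le d(1+\alpha^2n)/2$. By Chebyshev's inequality, it reaches $s^2d/12$ with probability $O(\frac{1+\alpha^2n}{s^4d})$. If no other block reaches this value, the attacker outputs $u_1$. Therefore
$$\Succ\ge1-\beta-O\Big(\frac{L(1+\alpha^2n)}{s^4d}\Big)-6n\,e^{-\tau^2d/4}.$$

\medskip\noindent{\bf Case (b).} Take
$$m=\min\big\{n,\lceil(20\alpha n/s^2)^2\rceil\big\},\qquad\rho=\frac{\rho_0(\gamma)}{(1+\alpha n)^2},\qquad\tau=\frac{\rho}{2C_1}.$$
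For $c\le\rho_0(\gamma)/2$, the assumption gives $\xi\le\frac n{n+1}\xi^*(\gamma)+\frac\rho2$. Hence $\xi\cdot\frac{n+1}{2n}\le\Phi(\gamma)+\frac\rho2$, and \eqref{eq:hidden} holds.

The attacker outputs the entry with the largest score among all lists. On the event of Claim~\ref{claim:score}, some $u_i$ has score at least $s^2d/(12m)$. Note that $m+\alpha^2n^2\le401(1+\alpha n)^2/s^4$. By Hoeffding's inequality, a given decoy reaches this score with conditional probability at most
$$
\exp\Big(-\frac{2s^4d^2}{144\,m^2\|a\|_2^2}\Big)\le\exp\Big(-\frac{s^4d}{144(m+\alpha^2n^2)}\Big)\le e^{-2\rho d}.
$$
There are at most $LnM\le2Ln\,e^{\rho d}$ decoys. Therefore
$$\Succ\ge1-\beta-O\Big(\frac{1+\alpha^2n}{s^4d}\Big)-2Ln\,e^{-\rho d}-6n\,e^{-\tau^2d/4}.$$

In both cases the assumptions give $\Succ\ge1-\beta-\eta$ when $c$ is small enough and $C$ is large enough. They also imply $d\ge C\ln(2n)$, so Claim~\ref{claim:base} gives $\Base\le1/L+\eta$.
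\end{proof}

For very small datasets we use the differencing attack of \citet[Observation~4.2]{KMNS25}. We only need to check that it meets the surprisal condition.

\begin{observation}\label{obs:small}
Let $N\ge Ln$, $\xi\le1$ and $n<1/(2\alpha)$. Against every mechanism with error $(\alpha,\beta)$, some attack achieves $\Succ\ge1-\beta-ne^{-d/72}$ and $\Base\le1/L+\beta+ne^{-d/72}$.
\end{observation}

\begin{proof}
Let $K$ be the multiset $\{x_1,\dots,x_{n-1}\}$. When $y$ is accurate, rounding $ny$ gives the exact column sums, and the attacker outputs $z=x_n$. For every multiset $\hat S$,
$$\Pr[v=x,\ K=S'=\hat S]=\Pr[K=\hat S]\cdot\mu_{\hat S}(x)\cdot\frac{1+(\text{multiplicity of $x$ in }\hat S)}n .$$
Normalizing shows that $\pi_{\hat S,\hat S}(x)\le\mu_{\hat S}(x)$ for $x\notin\hat S$. So $x_n$ is $\xi$-hidden whenever $x_n\notin K$.

Two rows of $\mathbf C$ with different indices disagree in each coordinate independently with probability $1/3$. So they are within distance $d/4$ with probability at most $e^{-d/72}$. This gives the bound on $\Succ$. The dataset $T$ consists of $K$ and a uniformly chosen one of the other $N-n+1\ge L$ rows. Unless that row has the same index as $x_n$, the same estimate applies to all rows of $T$. This gives the bound on $\Base$.
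\end{proof}

\subsection{Putting the bounds together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=10$ and $\eta=1/100$. For large $d$, each of the attacks above has $\Succ\ge0.89$ and $\Base\le0.21$. This violates safety, since $0.89>0.21e+0.1$. By Lemma~\ref{lem:large}, $\MMM_\alpha$ is safe for all $n\ge100d/\alpha^2$.

Suppose that $\Delta<0$. For large $d$, Theorem~\ref{thm:lower}(a) applies to $n=\lfloor cd/\alpha^2\rfloor$. Hence $n^*=\Theta(d/\alpha^2)$.

Suppose that $\Delta>0$, and let $\nu=1/(\alpha\sqrt\Delta+\gamma\alpha^2)$. If $n\ge C'\nu$, then $n\alpha\sqrt\Delta\ge C'/2$ or $n\gamma\alpha^2\ge C'/2$. For a large enough $C'=C'(\gamma)$, either inequality gives $(\alpha n)^2D\ge24$. For $C'\nu\le n\le100d/\alpha^2$ and large $d$, Theorem~\ref{thm:upper} then gives $\Succ\le2n\,e^{-\Delta^2d/100}\le1/10$. Thus $n^*=O(\nu)$.

For the lower bound let $n=\lfloor c'\nu\rfloor$, where $c'=c'(\gamma)$ is small. If $\alpha n\ge1$, then
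$$\Delta\le\frac{c'^2}{(\alpha n)^2},\qquad \frac{c}{(1+\alpha n)^2}\ge\frac{c}{4(\alpha n)^2},\qquad\text{and, for }\gamma>0,\qquad\frac{\xi^*(\gamma)}{n+1}\le\frac1n\le\frac{c'}{\gamma(\alpha n)^2}.$$
Since $\xi^*(0)=0$, Theorem~\ref{thm:lower}(b) applies for every $\gamma$, and $n^*\ge n+1\ge c'\nu$. If $\alpha n<1$, then $c'\nu<2/\alpha$. Observation~\ref{obs:small}, applied with $\lfloor1/(3\alpha)\rfloor$ rows, gives $n^*\ge1/(3\alpha)\ge c'\nu/6$.
\end{proof}

\section{The exact average without side-information}\label{sec:exact}

When $K$ is empty, every row is $\xi$-hidden for $\xi\le1$, and $T$ is a fresh sample from $\Nature$. This is the setting of Lemmas~3.5 and~3.7 of \citet{KMNS25}. They show that the exact average prevents reconstruction for $\gamma\le1/25$, and is safe for larger $\gamma$ with $\hat\gamma=\gamma+O(\sqrt{\ln(d/\delta)/n})$. The next lemma improves the first bound, and improves the second whenever $d\gg n$.

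\begin{lemma}
Let $N\ge n$ and $t=\sqrt{\ln((n+1)/\delta)/(2d)}$. For the exact average and every attacker without side-information:
\begin{enumerate}
\item If $\gamma\le\frac14-\frac1{4n}-2t$, then $\Succ\le\delta$.
\item For every $\gamma\in[0,1]$ and $\hat\gamma=\gamma+\frac1{n+2}+2t$, we have $\Succ\le\Base+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=\|y-z\|_1/d$. Given $(y,z)$, each row of $S$ has distribution $\Ber(y)$. By Hoeffding's inequality, all rows of $S$ are at distance more than $(\zeta-t)d$ from $z$, except with probability $\frac{n\delta}{n+1}$. Outside this event, a successful attack requires $\zeta<\gamma+t$.

For the first item, $\zeta\ge\frac1d\sum_j\min\{y_j,1-y_j\}$. The numbers $ny_j$ are iid and uniform on $\{0,\dots,n\}$, so each summand has mean $\frac{\lfloor n^2/4\rfloor}{n(n+1)}\ge\frac14-\frac1{4n}$. Thus $\zeta\ge\gamma+t$, except with probability $\frac\delta{n+1}$.

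For the second item, condition on the index sets of $S$ and $T$ in $\mathbf C$. If they coincide, there is nothing to prove. Otherwise, fix a row of $T$ whose index is not in $S$. Given $(y,z)$, its bits are independent with means $\frac{ny_j+1}{n+2}$, which differ from $y_j$ by at most $\frac1{n+2}$. So its distance from $z$ is at most $(\zeta+\frac1{n+2}+t)d$, except with probability $\frac\delta{n+1}$. When $\zeta<\gamma+t$, this is at most $\hat\gamma d$.
\end{proof}

The constant $1/4$ in the first item cannot be increased: rounding $y$ gives a vector that is, with high probability, within distance $(1/4+o(1))d$ of $x_1$.

\end{document}
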